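# Asymptotically exact coupling margin of identical PID loops with Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identical point masses with Coulomb friction, each regulated by the same PID controller, whose gains stabilize the frictionless loop. The axes are coupled through constant perturbations of the three gain matrices, measured in spectral norm. Without friction, the stability margin is bounded away from zero uniformly in $n$. With friction, we show that the margin for global asymptotic stability of the set of equilibria is $(\kappa+o(1))/\ln n$ as $n\to\infty$. Here $\kappa=\frac{\pi k_i}{2}\frac{1-\mu}{1+\mu}$, where $k_i$ is the integral gain and $\mu$ is the overshoot at the first peak of a linear step response. The upper bound comes from a periodic stick-slip wave, and the lower bound from a small-gain argument in the 2-variation seminorm. As the coupling size $\delta$ tends to zero, the worst asymptotic root-mean-square position error over all $n$ is $\exp(-(\kappa+o(1))/\delta)$.

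## I. Introduction

The interplay of dry friction and integral action is a classical problem of motion control. A mass that sticks away from its setpoint charges the integrator until it breaks away, and the ensuing slip may carry it past the setpoint. The persistent repetition of this cycle is called *hunting*. It is usually attributed to a static friction level that exceeds the kinetic one.

For one mass with pure Coulomb friction, Armstrong and Amin [1] excluded stick-slip limit cycles. Bisoffi, Da Lio, Teel and Zaccarian [4] proved that the Routh condition of the frictionless loop makes the set of equilibria globally asymptotically stable (GAS). They also showed that this property is robust, without quantifying the admissible perturbations. The slow stick-slip transient is examined in [12], [13], and reset controllers that improve it are developed in [2], [3]. These works concern a single axis. Lyapunov methods for set-valued friction with several degrees of freedom are presented in [8], and exact PID gain regions for classes of multivariable plants without set-valued friction are given in [14].

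In this work we ask how far the robustness in [4] extends when $n$ copies of that loop are weakly coupled. We show that no margin holds uniformly in $n$. For every stabilizing tuning, an arbitrarily small coupling of the integral gains can make sufficiently many axes hunt under pure Coulomb friction. We then prove that our example is asymptotically optimal, including the constant. To our knowledge, neither this loss of robustness nor a quantitative GAS margin under general nonsymmetric coupling has been established before.

The logarithm in our result has well-known relatives. It appears in the norm of triangular truncation [7] and, through it, in Oswald's worst-case estimate for successive over-relaxation [10], [11]. One of our lemmas is of the same type as the variational Rademacher–Menshov inequality of Lewko and Lewko [9]. We prove it directly because we need its exact leading constant. Our Lyapunov-like function is a variant of the one in [4].

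Section II contains the model and the main result, and Section III illustrates the mechanism. Section IV constructs the hunting solution. Section V proves the matching stability result.

*Notation.* $\mathrm{SGN}(v)$ equals $\{\mathrm{sign}(v)\}$ for $v\ne0$ and $[-1,1]$ for $v=0$, and acts componentwise on vectors. We write $|x|$ for the Euclidean norm, $|x|_{\mathcal A}$ for the distance from a set $\mathcal A$, $\|W\|$ for the spectral norm, $|J|$ for the length of an interval, and $\|g\|_J$ for the norm of $L^2(J)$. The 2-variation of a scalar function on a set $J\subset\mathbb R$ is
$$[g]_J:=\sup\Big(\sum_k|g(t_k)-g(t_{k-1})|^2\Big)^{1/2},$$
where the supremum is over finite increasing sequences in $J$. For a vector function, $[g]_J^2:=\sum_j[g_j]_J^2$, so each component has its own partition. This is a seminorm, and its square is superadditive over adjacent intervals. The positive constants $c,C$ may change from line to line. They depend only on the nominal gains and on their subscripts, never on $n$ or on the friction level.

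## II. Proposed model and main result

### A. Derivation of the model

Let $s,v\in\mathbb R^n$ collect the positions and velocities of $n$ unit masses with Coulomb level $f_c>0$, and let $e$ collect the integrator states. As in [4], viscous friction is included in the derivative gain. The state $z:=(e,s,v)$ obeys
$$\dot e=s,\quad \dot s=v,\quad \dot v\in u-f_c\,\mathrm{SGN}(v),\quad u:=-K_ie-K_ps-K_vv,\tag{1}$$
where
$$K_i=k_iI+\Delta_i,\qquad K_p=k_pI+\Delta_p,\qquad K_v=k_vI+\Delta_v.$$
The coupling $\Delta=(\Delta_i,\Delta_p,\Delta_v)$ consists of constant real matrices, and $\|\Delta\|$ is the largest of their three norms. For $\Delta=0$ we obtain $n$ independent copies of the system in [4].

**Lemma 1.** System (1) has a unique solution on $[0,\infty)$ from each initial state. On bounded time intervals, this solution is a Lipschitz function of the initial state.

*Proof.* We argue as in [4]. The right-hand side is upper semicontinuous, has nonempty compact convex values and grows linearly, so complete solutions exist [6, §7]. Monotonicity of SGN gives $\frac{d}{dt}|z_1-z_2|^2\le C_\Delta|z_1-z_2|^2$ for any two solutions. Grönwall's inequality concludes the proof. $\square$

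### B. Main result

We make the same assumption as [4].

**Assumption 1.** The nominal gains satisfy $k_i>0$, $k_p>0$ and $k_vk_p>k_i$. Equivalently, $\mathfrak p(\zeta):=\zeta^3+k_v\zeta^2+k_p\zeta+k_i$ is Hurwitz.

For $\|\Delta\|<k_i$, the equilibria of (1) form the compact set
$$\mathcal A:=\{(e,0,0): K_ie\in[-f_c,f_c]^n\}.$$
We define the *coupling margin* as
$$\delta_n:=\sup\{\delta\in[0,k_i): \mathcal A\text{ is GAS whenever }\|\Delta\|\le\delta\}.$$
Rescaling the state shows that $\delta_n$ does not depend on $f_c$.

Let $H$ be the unit step response of $k_i/\mathfrak p(\zeta)$, and let $T\in(0,\infty]$ be the first positive zero of $\dot H$. Set $\mu:=\max\{0,H(T)-1\}$ if $T<\infty$, and $\mu:=0$ otherwise. Claim 2 below shows that $\mu<1$, so we can define
$$\gamma:=\frac{1+\mu}{1-\mu},\qquad \kappa:=\frac{\pi k_i}{2\gamma}.\tag{2}$$

The next two propositions are proven in Sections IV and V, respectively.

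**Proposition 1.** Under Assumption 1, for every sufficiently large $n$ there is a coupling with $\Delta_p=\Delta_v=0$, with $\Delta_i$ zero on the diagonal, and with
$$\|\Delta\|\le\frac{\kappa+o(1)}{\ln n},$$
for which (1) has a periodic solution satisfying $|s(0)|/\sqrt n\ge cf_c/(n\ln n)$.

**Proposition 2.** Under Assumption 1, for each $\kappa'\in(0,\kappa)$ there is $M>2$, depending only on $\kappa'$ and the nominal gains, such that the following hold for all $n\ge1$.

1. If $N\ge M$ and $\|\Delta\|\le\kappa'/\ln N$, then every solution satisfies $\limsup_{t\to\infty}|z(t)|_{\mathcal A}\le Mf_c\sqrt n/N$.
2. If $\|\Delta\|\le\kappa'/\ln(Mn)$, then $\mathcal A$ is GAS.

Proposition 1 and item 2) of Proposition 2 immediately give our main result.

**Theorem 1.** Under Assumption 1, $\delta_n>0$ for every $n$, and
$$\lim_{n\to\infty}\delta_n\ln n=\frac{\pi k_i}{2}\,\frac{1-\mu}{1+\mu}.$$

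*Remark 1.* The decay of the margin is caused by friction. For $f_c=0$, the characteristic matrix is $\mathfrak p(\zeta)I+\Delta_v\zeta^2+\Delta_p\zeta+\Delta_i$. It is invertible in the closed right half-plane whenever
$$\|\Delta\|<\inf_{\mathrm{Re}\,\zeta\ge0}\frac{|\mathfrak p(\zeta)|}{1+|\zeta|+|\zeta|^2},$$
and this bound is positive and independent of $n$. The same holds for its principal submatrices. Hence, for large $n$, the systems of Proposition 1 are exponentially stable without friction, even if any subset of the axes is clamped and removed from the loop.

The same constant determines how large the hunting can be. Let $\mathcal E(\delta)$ be the supremum of $\limsup_{t\to\infty}|s(t)|/\sqrt n$ over all $n$, all couplings with $\|\Delta\|\le\delta$, and all solutions.

**Corollary 1.** Under Assumption 1, $\lim_{\delta\to0^+}\delta\ln\mathcal E(\delta)=-\kappa$.

*Proof.* For the upper bound, use item 1) of Proposition 2 with $N=\exp(\kappa'/\delta)$ and let $\kappa'\uparrow\kappa$. For the lower bound, use Proposition 1 with $n=\lceil\exp(\kappa''/\delta)\rceil$ and let $\kappa''\downarrow\kappa$. $\square$

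## III. Illustration by example

This section is informal and is not used in the proofs. Let $\mu>0$ and $K_i=k_i(I-W)$, with $W$ zero on the diagonal. The integrator of axis $j$ then pursues the setpoint $r_j=(Ws)_j$. If axis $j$ slips while the others stick, it moves by $(1+\mu)(r_j-s_j)$. This is one step of successive over-relaxation for the equation $K_is=0$.

Suppose that the axes slip one after another between the positions $-1$ and $1$. This motion persists if $|r_j|=1/\gamma$ at each break-away. When axis $j$ moves, the axes that precede it are on one side and those that follow it are on the other. For a discrete Hilbert transform, all their contributions to $r_j$ have the same sign. Such a matrix has norm about one and absolute row sums about $\frac2\pi\ln n$. Thus $\|W\|\approx\pi/(2\gamma\ln n)$ sustains the motion.

Two tunings are simulated in [4]. For $(k_v,k_p,k_i)=(6.4,3,4)$ we have $\mu\approx0.46$ and $\kappa\approx2.3$. For $(1.5,0.66,0.08)$ the roots are real, so $\mu=0$ and $\kappa=0.04\pi$. In the second case a slip does not end by itself. Our construction then adds a much weaker coupling, through which each axis stops its predecessor.

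## IV. Proof of Prop. 1: hunting

### A. Coordinate change and break-away response

Define
$$r:=-\Delta_is/k_i,\qquad y:=s-r=K_is/k_i,\qquad w:=-\Delta_pv-\Delta_v\dot v.\tag{3}$$
Dropping the index, each axis satisfies
$$\dot y=v-\dot r,\qquad \dot v\in u-f_c\,\mathrm{SGN}(v),\qquad \dot u=-k_iy-k_pv-k_v\dot v+w.\tag{4}$$
We regard (4) as a scalar loop with state $(y,v,u)$, output $s=y+r$ and locally bounded measurable inputs $(\dot r,w)$. It is invariant under multiplying all signals by a nonzero constant and $f_c$ by the modulus of that constant. Note that $v$ cannot become positive while $u\le f_c$, and cannot become negative while $u\ge-f_c$.

Let $a(t)$ be the element of least modulus in $u(t)-f_c\,\mathrm{SGN}(v(t))$. The next two claims are proven in the Appendix.

**Claim 1.** Solutions to (4) have the following properties.

1. At every time, $a$ is the right derivative of $v$. The product $av$ is locally Lipschitz, with derivative $a^2+v\dot u$ almost everywhere. For $p\le q$,
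$$|a(q)|\le|a(p)|+\int_p^q|\dot u|,\qquad a(q)^2\le a(p)^2+2\int_p^qa\dot u.\tag{5}$$
2. Each closed interval $J$ of length one contains a time at which $|a|\le2\max_J|v|$.
3. On an interval of length $\tau$, the distance between two solutions is at most $C_\tau$ times the sum of their initial distance and the $L^2$ distance between their inputs.

**Claim 2.** We have $\mu<1$. There are functions $y^\circ,v^\circ,\phi^\circ$ on $[0,\infty)$, independent of $f_c$, such that $(y^\circ,v^\circ,f_c+\phi^\circ)$ solves (4) with zero inputs from $(-1,0,f_c)$ for as long as $\phi^\circ\ge-2f_c$. They satisfy $v^\circ\ge0$, $y^\circ(t)>-1$ for $t>0$, and $|\phi^\circ(t)|\le C+k_i\mu t$. Moreover:

1. if $\mu>0$, then $y^\circ(t)=\mu$, $v^\circ(t)=0$ and $\phi^\circ(t)\le-k_i\mu(t-T)$ for $t\ge T$;
2. if $\mu=0$, then $(y^\circ,v^\circ,\phi^\circ)$ converges exponentially to $(0,0,\phi_\infty)$ for some $\phi_\infty\le0$.

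### B. Proof of Proposition 1

It suffices to treat even $n=2m$, since we can append an uncoupled axis at rest. We construct a solution for a friction level $F$ chosen below and rescale it at the end.

*Step 1: one slip.* We find $b\in[0,1/n]$, $L\in[2,C\ln n]$ and functions $(y,v,\phi)$ on $[0,2L]$ that start from $(-1,0,0)$ and have two properties.

First, for every $F\ge CL$, the triple $(y,v,F+\phi)$ solves (4) with friction level $F$ and inputs $w=0$, $\dot r(t)=-bv(t-L)$. Here $v=0$ at negative times. Second,
$$v\ge0,\quad |\phi|\le CL,\quad v(2L)=0,\quad y(2L)>0,\quad\phi(2L)\le0,\quad D:=\int_0^{2L}v=1+\mu+o(1).\tag{6}$$

If $\mu>0$, take $b=0$, $L=\max\{T,2\}$ and the functions of Claim 2.

If $\mu=0$, take $b=1/n$. Choose $L$ to be a constant multiple of $\ln n$ such that $(y^\circ,v^\circ,\phi^\circ)(L)$ is within $n^{-2}$ of its limit. Use these functions on $[0,L]$. Then continue the solution, for a large friction level, with the known input $\dot r(t)=-bv^\circ(t-L)$.

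On $[L,L+2]$, compare this solution with the one that has the same input and starts at time $L$ from $(y,v,\phi)=(0,0,\phi_\infty)$. The comparison solution stays at rest, with $y(t)=b(1+y^\circ(t-L))$ and $\dot\phi=-k_iy$. It therefore has $y\ge c/n$ and $\phi\le-c/n$ on $[L+1,L+2]$.

By item 3) of Claim 1, our solution differs from it by $O(n^{-2})$. For large $n$ it thus has $v\ge0$ and $v(L+1)=O(n^{-2})$, and it decelerates at rate at least $c/(2n)$ whenever $v>0$ in $[L+1,L+2]$. Hence $v=0$, $y>0$ and $\phi<0$ at time $L+2$. It remains at rest until $2L$, because $y$ is nondecreasing and of size $O(1/n)$, and $\dot\phi=-k_iy$. This gives (6).

Since $v\ge0$, the friction law only requires $\dot v=\phi$ where $v>0$, and $-2F\le\phi\le0$ almost everywhere on $\{v=0\}$. The same functions therefore serve for every $F\ge CL$.

*Step 2: the coupling.* Index the axes by $0,\dots,n-1$. Let $P$ be the orthogonal matrix given by $(Ps)_j=s_{j-1}$ for $j\ge1$ and $(Ps)_0=-s_{n-1}$. Set
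$$d_k:=\frac1{m\sin(\pi k/m)},\qquad\Gamma:=\sum_{k=1}^{m-1}d_k,\qquad\varrho:=\frac{2/D-1-b}{\Gamma},$$
$$W:=\varrho\sum_{k=1}^{m-1}d_kP^{2k}-bP^{-1},\qquad\Delta_i:=-k_iW.\tag{7}$$
The diagonal of $W$ is zero. By (6), $\varrho\Gamma\to1/\gamma$. Also, $\Gamma\ge\frac2\pi\sum_{1\le k<m/2}\frac1k\ge\frac2\pi\ln\frac m2$.

Since $P^n=-I$, the eigenvalues of the normal matrix $\sum_kd_kP^{2k}$ have the form $\sum_kd_k\exp(\mathrm i\pi qk/m)$ with $q\in\{1,3,\dots,2m-1\}$. Their real parts cancel under $k\mapsto m-k$. Their imaginary parts $\omega_q$ satisfy $\omega_1=1-1/m$ and, for $q\le2m-3$,
$$\omega_{q+2}-\omega_q=\frac2m\sum_{k=1}^{m-1}\cos\frac{\pi(q+1)k}m=-\frac2m.$$
Thus $\omega_q=1-q/m$, and this matrix has norm less than one. Consequently,
$$\|\Delta_i\|\le k_i(\varrho+b)\le\frac{\kappa+o(1)}{\ln n}.$$

*Step 3: the wave.* Put $v=0$ on $[2L,nL]$ and $S(t):=-D/2+\int_0^tv$ on $[0,nL]$. Extend $S$ continuously by $S(t+nL)=-S(t)$, and define $s_j(t):=S(t-jL)$. Then $Ps(t)=s(t+L)$. Hence $r=Ws$ satisfies $r_j(t)=r_0(t-jL)$, where
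$$r_0(t)=\varrho\sum_{k=1}^{m-1}d_kS(t+2kL)-bS(t-L).\tag{8}$$

For $t\in[0,2L]$, every $S(t+2kL)$ equals $D/2$. On this interval $\dot r_0(t)=-bv(t-L)$, and
$$S(0)-r_0(0)=-\tfrac D2(1+\varrho\Gamma+b)=-1.$$
Therefore $S-r_0$ extends the function $y$ of Step 1, and we keep that name for it.

On $[0,nL]$, every $S(t+2kL)$ is nonincreasing, whereas $S(t)$ and $S(t-L)$ are nondecreasing. So $y$ is nondecreasing there. It is positive on $[2L,nL]$, and $y(nL)=-y(0)=1$.

For $t\in[(m+2)L,nL]$, the factors $S(t+2kL)$ with $k\ge m/2$ have dropped to $-D/2$. Their weights sum to at least $\Gamma/2$. Hence $y\ge\varrho\Gamma D/2\ge c$ on this interval.

Extend $\phi$ to $[2L,nL]$ by $\dot\phi=-k_iy$, and choose $F:=-\phi(nL)/2$. The preceding bounds and (6) give
$$cnL\le F\le CnL,$$
so Step 1 applies to this $F$ when $n$ is large. On $[2L,nL]$, the force $u=F+\phi$ decreases from a value at most $F$ to $-F$, which is consistent with $v=0$.

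Thus $(y,v,u)$ solves (4) on $[0,nL]$ with reference $r_0$. It ends at $(1,0,-F)$, the opposite of its initial state, so its antiperiodic extension solves (4) for all times.

Assign to axis $j$ this solution delayed by $jL$. In vector notation, put $e:=-K_i^{-1}(u+k_ps+k_vv)$. Then $\dot e=K_i^{-1}k_i(s-Ws)=s$, and we have a periodic solution to (1) with friction level $F$. It satisfies $|s_j(0)|=D/2$ for $j\ne n-1$. Multiplying it by $f_c/F\ge cf_c/(n\ln n)$ completes the proof. $\square$

## V. Proof of Prop. 2: stability

### A. Discontinuous Lyapunov-like function and gain estimates

For the scalar loop (4), write $x:=(y,v,a)$ and $U(J):=\|(\dot r,w)\|_J$. Fix $\lambda\in(k_i/k_p,k_v)$, which is possible by Assumption 1, and define the positive definite form $V$ by
$$2V(x):=(a+\lambda v)^2+\frac{k_i}\lambda(v+\lambda y)^2+\Big(k_p-\frac{k_i}\lambda+\lambda(k_v-\lambda)\Big)v^2.$$
For $r=0$ and the limiting value $\lambda=k_v$, the function $2V$ is the Lyapunov-like function of [4]. Expanding $V$ and using (4) and item 1) of Claim 1 gives
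$$V(x(q))-V(x(p))\le\int_p^q\Big(-(k_v-\lambda)a^2-(\lambda k_p-k_i)v^2+(a+\lambda v)w-k_i(v+\lambda y)\dot r\Big).\tag{9}$$
There is no dissipation in $y$, so the term $y\dot r$ needs a separate argument. This is where the 2-variation enters.

For a closed interval $J$, possibly unbounded above, let $\Sigma_J$ consist of its finite endpoints and the closure of $\{t\in J:v(t)\ne0\}$. We call the components of $J\setminus\Sigma_J$ the *rests* of $J$.

**Lemma 2.** Consider a solution to (4) and a closed interval $J$ with left endpoint $p$. Let $R:=[r]_J$. If no rest of $J$ is longer than $\Lambda$, we may instead take $R:=\sqrt\Lambda\,U(J)$. For any times $t_k\in\Sigma_J$ with mutual distances at least one,
$$\sup_J|x|+\|(v,a)\|_J+[y]_{\Sigma_J}+\Big(\sum_ky(t_k)^2\Big)^{1/2}\le C\big(|x(p)|+U(J)+R\big).$$

The next lemma sharpens the gain from $r$ to $s$.

**Lemma 3.** For each $\eta>0$, every solution to (4) satisfies, on every interval $I=[t_0,t_1]$,
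$$[s]_I\le(\gamma+\eta)[r]_I+C_\eta\big(|x(t_0)|+U(I)\big).$$

The last lemma bounds the gain of the coupling.

**Lemma 4.** Let $I$ be a compact interval, and let $s:I\to\mathbb R^n$ be a Lipschitz curve of length $\ell:=\int_I|\dot s|$. For every $W\in\mathbb R^{n\times n}$ and every $N\ge1$,
$$[Ws]_I\le\frac2\pi\|W\|\Big((\ln N+2)[s]_I+\frac{2\ell}{\sqrt N}\Big).$$

These lemmas are proven in Sections V-C to V-E.

### B. Proof of Proposition 2

Now $x=(y,v,a)\in\mathbb R^{3n}$. Suppose that $N\ge M$ and $\delta:=\|\Delta\|\le\kappa'/\ln N$. By enlarging $M$ we can make $\delta$ as small as needed, and in particular $\delta\le k_i/2$. Then $|s|\le2|y|$. Since $u-a\in[-f_c,f_c]^n$, the point $(-K_i^{-1}(u-a),0,0)$ belongs to $\mathcal A$. It follows that
$$|z|_{\mathcal A}\le C|x|,\qquad|\dot u|\le C|x|,\qquad|u|\le|x|+f_c\sqrt n.\tag{10}$$

Call $I=[t_0,t_1]$ *admissible* if $\min\{|I|,\nu(I)\}\le N$, where
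$$\nu(I):=2n+\frac1{2f_c}\sum_j\int_I|\dot u_j|.$$
Subintervals of an admissible interval are admissible.

*Step 1: length of the path.* Let $I$ be admissible, and put $Z:=\|(v,a)\|_I$ and $\ell:=\int_I|v|$. Clearly $\ell\le\sqrt{|I|}\,Z$.

If $v_j$ takes alternating signs at $m_j$ times in $I$, then $u_j$ crosses $[-f_c,f_c]$ at least $m_j-2$ times. We can therefore split each $s_j$ into $m_j$ monotone pieces with $\sum_jm_j\le\nu(I)$. The Cauchy–Schwarz inequality gives
$$\ell\le\sum_j\sqrt{m_j}\,[s_j]_I\le\sqrt{\nu(I)}\,[s]_I.$$
By admissibility, the two bounds imply $\ell/\sqrt N\le[s]_I+Z$.

*Step 2: small gain.* Put $X:=|x(t_0)|$. By (3), $\|(\dot r,w)\|_I\le C\delta Z$. Apply Lemmas 2 and 3 to each axis and take Euclidean norms over the axes. Apply Lemma 4 to $r=-\Delta_is/k_i$, noting that $2/(\pi k_i)=1/(\gamma\kappa)$. We obtain
$$\begin{aligned}
\sup_I|x|+Z&\le C(X+\delta Z+[r]_I),\\
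[s]_I&\le(\gamma+\eta)[r]_I+C_\eta(X+\delta Z),\\
[r]_I&\le\Big(\frac{\kappa'}{\gamma\kappa}+C\delta\Big)[s]_I+C\delta Z.
\end{aligned}$$
All these quantities are finite. For small $\delta$, the first line gives $Z\le C(X+[r]_I)$, and the other two then give
$$[r]_I\le\Big(\frac{(\gamma+\eta)\kappa'}{\gamma\kappa}+C_\eta\delta\Big)[r]_I+C_\eta X.$$
Fix $\eta$ with $(\gamma+\eta)\kappa'<\gamma\kappa$. For small $\delta$, the coefficient of $[r]_I$ is then below a fixed number less than one. Hence
$$\sup_I|x|+Z+[s]_I\le M_1X.\tag{11}$$
The constant $M_1$, like $M_2$ and $\tau_0$ below, depends only on $\kappa'$ and the nominal gains. None of them changes when $M$ is enlarged further.

*Step 3: contraction.* Suppose that $|I|\ge Q$ for an integer $Q$, and split $I$ into $Q$ equal parts. By (11) and superadditivity, one part $J$ satisfies
$$[s]_J^2+\|(v,a)\|_J^2\le M_1^2X^2/Q.$$
Choose $t\in J$ with $|(v,a)(t)|\le M_1X/\sqrt Q$.

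We have $k_iy=-\frac d{dt}(u+K_ps+K_vv)$. By (10) and (11), the mean of $y$ over $J$ therefore has norm at most $C(M_1X+f_c\sqrt n)/|J|$. The vector $y(t)$ differs from this mean by at most $2[s]_J$. Applying (11) on $[t,t_1]$ yields
$$|x(t_1)|\le CM_1\Big(\frac{M_1X}{\sqrt Q}+\frac{Q(M_1X+f_c\sqrt n)}{|I|}\Big).$$
Choose first $Q$ and then $\tau_0\ge Q$ large enough. Every admissible interval with $|I|\ge\tau_0$ then satisfies
$$|x(t_1)|\le\tfrac14|x(t_0)|+M_2f_c\sqrt n/|I|.\tag{12}$$

*Item 1).* Take $M\ge\tau_0$. Intervals of length $N$ are admissible. Iterating (12) and using (11) gives $\limsup|x|\le\frac43M_1M_2f_c\sqrt n/N$. The statement follows from (10) for large $M$.

*Item 2).* Take $N=Mn$. Suppose that $|x(t_0)|\le\xi$ with $\xi>0$, and set
$$\tau:=\max\{\tau_0,\,4M_2f_c\sqrt n/\xi\},\qquad I:=[t_0,t_0+\tau].$$
We claim that $I$ is admissible. This is clear if $\tau=\tau_0$. Otherwise, if $\nu(I)>N$, continuity gives $t\in I$ with $\nu([t_0,t])=N$. Applying (10) and (11) on $[t_0,t]$ gives
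$$Mn\le2n+\frac{\sqrt n\,CM_1\xi\tau}{2f_c}=(2+2CM_1M_2)n,$$
which is false for large $M$.

Thus $|x|\le M_1\xi$ on $I$, and (12) gives $|x(t_0+\tau)|\le\xi/2$. We also have $|x(0)|\le C(|z(0)|+f_c\sqrt n)$. Iteration shows that $|z(t)|_{\mathcal A}\to0$, uniformly over bounded sets of initial states.

For stability, fix $\epsilon>0$. There is $t^*$ such that all solutions starting within distance one of $\mathcal A$ stay within distance $\epsilon$ after $t^*$. On $[0,t^*]$, compare the solution with the equilibrium nearest to $z(0)$. Lemma 1 gives the same bound there when $|z(0)|_{\mathcal A}$ is small enough. $\square$

### C. Proof of Lemma 2

By exhaustion we may assume $J=[p,q]$. Let $g:=v^2+a^2+\dot r^2+w^2$. Let $\mathfrak m$ be the measure on $J$ with density $g$ and with atoms of mass $|x(p)|^2$ at $p$ and $|x(q)|^2$ at $q$. Put $G:=\mathfrak m(J)^{1/2}$.

We first bound $y$ at slip times. Suppose that $v(t)>0$ and $[t-1,t+1]\subset J$, and write $G_t^2:=\int_{t-1}^{t+1}g$. By (4),
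$$\int_{t-1}^{t+1}|\dot u(t')+k_iy(t)|\,dt'\le CG_t.$$
The friction force $u-a$ takes its largest possible value at $t$. Hence, for $|h|\le1$,
$$-k_iy(t)h\le|a(t+h)|+|a(t)|+CG_t.$$
Average over $h\in[0,1]$ or $h\in[-1,0]$, according to the sign of $y(t)$. This gives
$$\tfrac{k_i}2|y(t)|\le|a(t)|+CG_t.$$
On the other hand, averaging the first inequality in (5) on $[t-h,t]$ over $h\in[0,\frac12]$ gives
$$|a(t)|\le\tfrac{k_i}4|y(t)|+CG_t.$$
Therefore $|y(t)|\le CG_t$. By symmetry and continuity, this holds on all of $\Sigma_J\cap(p+1,q-1)$.

Let $B$ be $J$ with the rests longer than one removed. Each $t\in B$ is within distance one of $\Sigma_J\cap(p+1,q-1)$, or within distance two of $p$ or $q$. Since $\dot y^2\le2g$, we obtain $y(t)^2\le C\,\mathfrak m([t-2,t+2])$ on $B$. Consequently,
$$\int_By^2\le CG^2,\qquad\sum_ky(t_k)^2\le CG^2\tag{13}$$
for any times $t_k\in B$ with mutual distances at least one.

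It also follows that $[y]_{\Sigma_J}\le CG$. Indeed, the squared increments over intervals shorter than one sum to at most $\int_J\dot y^2$. For the other increments, apply (13) to their left endpoints and to their right endpoints.

On a rest $(p_k,q_k)$ longer than one we have $\dot y=-\dot r$, so
$$\int_{p_k}^{q_k}y\dot r=\tfrac12\big(y(p_k)+y(q_k)\big)\big(r(q_k)-r(p_k)\big).$$
For either choice of $R$, the squares of these increments of $r$ sum to at most $R^2$. Together with (13), this gives $|\int_Jy\dot r|\le CG(U(J)+R)$. Substituting in (9), we find
$$G^2\le C|x(p)|^2+U(J)^2+CG(U(J)+R).$$
Hence $G\le C(|x(p)|+U(J)+R)$. This bounds $|x(q)|$ and the last three terms in the lemma. Applying it to each $[p,t]\subset J$ bounds $\sup_J|x|$. $\square$

### D. Proof of Lemma 3

We show that, after a long rest, the mass either follows the response of Claim 2 closely or receives an input comparable to its state.

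Continue the solution after $t_1$ with $\dot r=w=0$, and replace $I$ by $[t_0,\infty)$. This leaves $[r]_I$ and $U(I)$ unchanged. Write $\Sigma:=\Sigma_I$. Since $s$ is constant on rests, Lemma 2 gives $[s]_I=[s]_\Sigma\le[r]_I+[y]_\Sigma<\infty$.

*Step 1: bursts.* If $\mu>0$, put $\tau:=T+2$. If $\mu=0$, choose $\tau\ge1$ such that $|y^\circ|+|v^\circ|\le\eta$ on $[\tau-1,\infty)$. Since $\mu<1$, Claim 2 lets us choose $\Lambda\ge\tau+1$ with
$$|\phi^\circ|\le k_i\Lambda-2\quad\text{on }[0,\tau+\Lambda+1].\tag{14}$$

Remove from $I$ all rests longer than $\Lambda$. What remains is a finite or infinite sequence of closed intervals $I_l$, $l\ge0$, which we call *bursts*. Denote their endpoints by $\alpha_l\le\beta_l\le\infty$, so that $\alpha_0=t_0$. Put
$$y_l:=y(\alpha_l),\qquad U_l:=U\big(I\cap[\alpha_l-\Lambda,\beta_l+2\Lambda]\big).$$
Bursts are more than $\Lambda$ apart. Using Lemma 2 for the second bound, we get
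$$\sum_lU_l^2\le3U(I)^2,\qquad\Big(\sum_ly_l^2\Big)^{1/2}\le C\big(|x(t_0)|+U(I)+[r]_I\big).\tag{15}$$

For $l\ge1$ we have $v=0$ and $|u|\le f_c$ on $[\alpha_l-\Lambda,\alpha_l]$. Moreover $|u(\alpha_l)|=f_c$, since otherwise the rest would continue. In particular, $|x(\alpha_l)|=|y_l|$.

Call a burst *regular* if $l\ge1$ and $U_l<\theta|y_l|$. The small number $\theta>0$ depends only on $\eta$ and the nominal gains, and is fixed in Step 2. Define
$$K_l:=\begin{cases}\{\alpha_l+\tau\}\cup\{t\in\Sigma\cap I_l:t\ge\alpha_l+\tau\},&\text{if }I_l\text{ is regular},\\ \Sigma\cap I_l,&\text{otherwise},\end{cases}$$
and set $\varepsilon(t):=y(t)+\mu y_l$ for $t\in K_l$.

*Step 2: the error in one burst.* Put $E_l:=\sup_{K_l}|\varepsilon|+[\varepsilon]_{K_l}$. We claim that
$$E_0\le C_\eta(|x(t_0)|+U_0),\qquad E_l\le C\eta|y_l|+C_\eta U_l\quad(l\ge1).\tag{16}$$
If the burst is not regular, apply Lemma 2 on $I_l$ with the second choice of $R$. This gives (16), because $|y_l|\le U_l/\theta$ when $l\ge1$.

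For a regular burst, shift time and rescale so that $\alpha_l=0$ and $y_l=-1$. Then $U_l<\theta$. On $[-\Lambda,0]$ we have $|y+1|\le\sqrt\Lambda\,\theta$ and $\dot u=-k_iy+w$. For small $\theta$, therefore,
$$u(0)-u(-\Lambda)\ge k_i\Lambda-1>0.$$
This forces $u(0)=f_c$ and $2f_c\ge k_i\Lambda-1$.

By (14), $f_c+\phi^\circ\ge-f_c+1$ on $[0,\tau+\Lambda+1]$. The response of Claim 2 is thus a solution on this interval, and our solution is within $C_\Lambda\theta$ of it by Claim 1. For small $\theta$ we get $u>-f_c$, and hence $v\ge0$, on this interval. In particular, $s$ is monotone on $[0,\tau]$.

*Case $\mu>0$.* For small $\theta$ we have $v(T+1)\le k_i\mu/2$, and $u\le f_c-k_i\mu/2$ on $[T+1,\tau+\Lambda+1]$. Hence $v=0$ on $[\tau,\tau+\Lambda+1]$. The burst has therefore ended by time $\tau$, so $K_l=\{\tau\}$. Finally, $E_l=|y(\tau)-\mu|\le\eta$ for small $\theta$.

*Case $\mu=0$.* For small $\theta$ we have $|y|+|v|\le2\eta$ on $[\tau-1,\tau]$ and $\sqrt\Lambda\,\theta\le\eta$. Item 2) of Claim 1 gives $p\in[\tau-1,\tau]$ with $|x(p)|\le C\eta$. Apply Lemma 2 with the second choice of $R$, first on $[p,\tau]$ and then on the part of the burst after $\tau$, if there is one. This gives $E_l\le C\eta$.

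Undoing the scaling proves (16).

*Step 3: summation.* The set $K:=\bigcup_lK_l$ is closed and contains $t_0$, and $K_l\subset[\alpha_l,\alpha_{l+1})$ whenever there is a next burst. By Step 2, $s$ is monotone on each component of $I\setminus K$. It is constant on an unbounded component.

A sum of squared increments is a convex function of the sampled values. Sample times in an interval where $s$ is monotone can therefore be moved to its endpoints, in order, without decreasing the sum. Thus $[s]_I=[s]_K$.

For $t\in K_l$, the definition of $\varepsilon$ reads
$$s(t)=r(t)+\mu r(\alpha_l)-\mu s(\alpha_l)+\varepsilon(t).$$
The map sending $t\in K_l$ to $\alpha_l$ is nondecreasing, so
$$[s]_I\le(1+\mu)[r]_I+\mu[s]_I+[\varepsilon]_K.$$
Separating increments within one $K_l$ from increments between different ones gives $[\varepsilon]_K^2\le4\sum_lE_l^2$. By (15) and (16),
$$(1-\mu)[s]_I\le(1+\mu+C\eta)[r]_I+C_\eta\big(|x(t_0)|+U(I)\big).$$
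Since $C$ does not depend on $\eta$, renaming $\eta$ proves the lemma. $\square$

### E. Proof of Lemma 4

We may assume $\ell>0$. The 2-variation does not depend on the parametrization. We therefore parametrize $s$ on $[0,N]$ at constant speed and extend it by constants, so that $\|\dot s\|_{\mathbb R}=\ell/\sqrt N$.

By duality in $\ell^2$, $[Ws]_I$ is the supremum of $\int\chi^TW\dot s$ over step functions
$$\chi_j=\sum_k\chi_{jk}\mathbf 1_{[t_{j,k-1},t_{j,k})},\qquad\sum_{j,k}\chi_{jk}^2=1,$$
where each component has its own partition of $[0,N]$. Such a function satisfies $\|\chi\|_{\mathbb R}\le\sqrt N$. It also satisfies $[\chi]_{\mathbb R}\le2$, because each step takes part in at most two nonzero increments along any increasing sequence.

Write $D_hg:=g(\cdot+h)-g$. For $h>0$,
$$\|D_hg\|_{\mathbb R}^2=\int_0^h\sum_{k\in\mathbb Z}|D_hg(t+kh)|^2\,dt\le h[g]_{\mathbb R}^2.$$
Hence
$$\|D_h\chi\|_{\mathbb R}\le2\sqrt{\min\{h,N\}},\qquad\|D_hs\|_{\mathbb R}\le\min\{\sqrt h\,[s]_I,\ h\ell/\sqrt N\}.\tag{17}$$

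Use Plancherel's theorem, the identity $\int_0^\infty|\exp(\mathrm ih\omega)-1|^2h^{-2}\,dh=\pi|\omega|$, and the Cauchy–Schwarz inequality. They give
$$\begin{aligned}
\int\chi^TW\dot s&\le\frac{\|W\|}{2\pi}\int|\hat\chi|\,|\widehat{\dot s}|\,d\omega
=\frac{\|W\|}{\pi}\int_0^\infty\frac1{2\pi}\int|\widehat{D_h\chi}|\,|\widehat{D_hs}|\,d\omega\,\frac{dh}{h^2}\\
&\le\frac{\|W\|}\pi\int_0^\infty\|D_h\chi\|_{\mathbb R}\|D_hs\|_{\mathbb R}\,\frac{dh}{h^2}.
\end{aligned}$$
By (17), the ranges $(0,1)$, $(1,N)$ and $(N,\infty)$ contribute at most $4\ell/\sqrt N$, $2[s]_I\ln N$ and $4[s]_I$ to the last integral. $\square$

## VI. Conclusions and future work

For $n$ identical PID loops with Coulomb friction, global asymptotic stability survives sufficiently weak constant coupling of the gains. The margin is asymptotic to $\kappa/\ln n$, so the robustness of a single loop cannot be made uniform in the number of axes. Uniformity is recovered in a practical sense: the worst residual root-mean-square error is exponentially small in the inverse coupling size, with the same constant $\kappa$.

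We have not determined the margin for a given small $n$, nor whether the hunting solutions can be made attracting. Axes with widely different friction levels are another open case, because our count of velocity reversals uses a common level.

## Appendix: Proofs of Claims 1 and 2

*Proof of Claim 1.* Item 1) consists of standard facts about monotone evolutions [5], which we verify directly. If $\dot v_k\in u_k-f_c\,\mathrm{SGN}(v_k)$ for $k=1,2$, then almost everywhere
$$\tfrac12\tfrac d{dt}(v_1-v_2)^2\le(u_1-u_2)(v_1-v_2),\qquad\tfrac d{dt}|v_1-v_2|\le|u_1-u_2|.\tag{18}$$
Where $v\ne0$, clearly $\dot v=a$. If $v(t)=0$, the function $h\mapsto ha(t)$ solves the inclusion with the constant force $u(t)$. Then (18) gives $v(t+h)=ha(t)+o(h)$ as $h\downarrow0$.

To obtain (5), apply (18) to $v(\cdot+h)$ and $v$, integrate over $[p,q]$, divide by $h^2$ or $h$, and use dominated convergence. Finally, $av=uv-f_c|v|$. Its derivative is as stated, because $\dot v=a=0$ almost everywhere on $\{v=0\}$.

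For item 2), suppose first that $v$ has two zeros in $J$. Between them, either $v$ vanishes identically or $|v|$ has a positive maximum, so $a=0$ somewhere. Otherwise $v$ has no zero in the interior of one half of $J$, and the mean value theorem on that half gives the bound.

For item 3), use the coordinates $(y,v,u+k_vv)$. In these coordinates (4) is linear, except for the monotone friction term in the equation for $v$. Grönwall's inequality applies with constants independent of $f_c$. $\square$

*Proof of Claim 2.* We have $H(0)=\dot H(0)=\ddot H(0)=0$ and $H^{(3)}(0)=k_i$, so $\dot H>0$ on $(0,T)$. Up to time $T$, take
$$(y^\circ,v^\circ,\phi^\circ):=(H-1,\dot H,\ddot H).$$
Substitution shows that this gives a solution to (4). If $T=\infty$, it decays exponentially and we are done.

Let $T<\infty$. Then $\ddot H(T)\le0$. Inequality (9), which uses only Claim 1, gives
$$\lambda k_i(H(T)-1)^2\le2V(x(T))<2V(x(0))=\lambda k_i.$$
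Thus $|H(T)-1|<1$, and in particular $\mu<1$.

If $H(T)\ge1$, continue at rest with $y^\circ=\mu$ and $\phi^\circ(t)=\ddot H(T)-k_i\mu(t-T)$. This has all the stated properties, also when $H(T)=1$.

If $H(T)=1-q$ with $q\in(0,1)$, continue at rest with $y^\circ=-q$ and $\dot\phi^\circ=k_iq$ until $\phi^\circ=0$. This takes a finite, possibly zero, time. The triple is then $q$ times its initial value, so we repeat the same motion scaled by $q,q^2,\dots$. All repetitions have the same duration, which gives exponential convergence to zero. $\square$
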